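# Worst-Case Recording Length for Learning Neuronal Connectivity in a Capped Poisson GLM: A Cube-Root Law in the Exponent

Claude

*Autonomous unpublished manuscript*

Guarantees for inferring functional connections from spike trains usually assume a well-conditioned design matrix, although that matrix is generated by the unknown network. We determine the cost of dropping this assumption in the Poisson generalized linear model (GLM) with capped past counts and a fixed $L_1$ bound on each neuron's parameters. Suppose that each of $C$ neurons has at most $s$ inputs, each of strength at least $\omega$ and acting through a window of $Q$ bins. We prove that the minimax number of bins needed to recover the graph is

$$\exp\{\Theta(s^{2/3}Q^{1/3})\}\;\omega^{-2}\log C .$$

This holds when $2\le s\le Q/(\log Q)^7$ and $\omega\le 1/s$, when $Q$ and the $L_1$ bound exceed certain constants, and when $C$ is large in terms of $s$ and $Q$. The upper bound needs no stationarity, mixing or eigenvalue condition. It rests on an eigenvalue inequality for arbitrary bounded processes that retain some randomness in every bin. The lower bound comes from a fully observed stationary network whose feedback conceals strong connections. If each neuron's total outgoing weight is bounded, a recording length polynomial in $Q$ suffices.

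KEY WORDS: Group sparsity; History window; Minimax lower bound; Noise shaping; Restricted eigenvalue; Spike train data.

## 1. INTRODUCTION

A connectivity study begins with a practical question: how long must the neurons be recorded? In a GLM, a connection is a filter applied to the recent spikes of another neuron. It can be detected only if the filter's output fluctuates. The experimenter does not choose the input to the filter. The network produces it, and feedback may remove the very fluctuations that would reveal the connection. This article determines how far that effect can go.

### 1.1 Existing Work

Zhang et al. (2016) treated the $Q$ coefficients of a connection as a group and fitted a Poisson GLM with a sparse group penalty. They proved $\sqrt{n/C}$-consistency from $n$ bins when $C^4/n\to0$ and the windows are fixed. Their Condition A3 assumes that the smallest eigenvalue of the Gram matrix is bounded away from zero.

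Later work allows $C\gg n$. Hall, Raskutti, and Willett (2016) treated one lag. Mark, Raskutti, and Willett (2018) capped past counts to allow excitation. They verified the eigenvalue condition for one exponential filter, and for two lags with constants that depend on out-degrees. Pandit et al. (2019) allowed any number of lags in a Bernoulli model, assuming stationarity, weak coupling and a lower bound on the spectral density. They identified control of that bound through the parameters as a nontrivial question.

In continuous time, Linkerhägner et al. (2026) showed that time of order $\log C$ is necessary and sufficient for sparse, weakly coupled Hawkes networks with a known exponential kernel. Mossel and Sridhar (2026) studied nonstationary excitatory networks. For linear systems, Tsiamis and Pappas (2021) showed that identification can be exponentially hard when some states receive no direct noise. In our setting, every neuron is noisy in every bin.

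### 1.2 Motivation for This Work

These results leave open whether the design condition is a technical convenience or a real restriction. They also do not say what a long history window costs, or what is gained when the coefficients are consecutive lags of a few neurons. For the capped model with $L_1$-bounded parameters, our contributions are as follows.

- For $s\le Q$, the lagged counts of any $s$ neurons have a time-averaged second-moment matrix whose eigenvalues are at least $\exp\{-O(s^{2/3}Q^{1/3})\}$, whatever the other neurons do.
- For large $Q$, a large enough $L_1$ bound and $s\le Q/(\log Q)^7$, this exponent is attained by a network in which every neuron has at most two inputs.
- Together these give the minimax recording length, up to a constant in the exponent, under the conditions in the abstract.
- One convex program per neuron recovers the graph from $s^4e^{O(Q)}\omega^{-2}\log C$ bins. Bounded outgoing weights make the dependence on $Q$ polynomial.

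Section 2 introduces the model and the estimators, and Section 3 states the results. Section 4 explains the concealing network informally. Section 5 discusses limitations. All proofs are in Appendix B.

## 2. METHODOLOGICAL DEVELOPMENT

### 2.1 Background on the Spike Train Model

Let $N_c(k)$ be the spike count of neuron $c$ in bin $k$, and let $\mathcal F_k$ be the history through bin $k$. Fix an integer $U\ge1$ and put $x_c(k)=\min\{N_c(k),U\}$. Given $\mathcal F_{k-1}$, the counts $N_c(k)$ are independent Poisson variables with means $\lambda_c(k)$, where

$$\log\lambda_c(k)=\gamma_{c;0}+\sum_{i=1}^C\sum_{q=1}^Q\gamma_{c,i;q}\,x_i(k-q)=X_k^\top\theta_c^* .\tag{2.1}$$

This is the model of Zhang et al. (2016) with a common window and no external covariates, capped as in Mark et al. (2018). On data with no count above $U$, the capped and uncapped likelihoods coincide.

We observe bins $1-Q,\dots,n$, and the first $Q$ bins may have any law. Write $\gamma^{(c,i)}=(\gamma_{c,i;q})_{q\le Q}$. The graph is $\mathcal E=\{(c,i):\gamma^{(c,i)}\ne0\}$. We use three conditions.

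- **C1.** $\|\theta_c^*\|_1\le B$ for all $c$.
- **C2.** For each $c$, at most $s$ groups $\gamma^{(c,i)}$ are nonzero.
- **C3.** Every nonzero group has $\|\gamma^{(c,i)}\|_1\ge\omega$.

Let $n^*$ be the least $n$ for which some estimator finds $\mathcal E$ with probability at least $3/4$, for every network satisfying C1–C3 and every initial law.

Under C1, each of the events $x_c(k)=0$ and $x_c(k)=1$ has conditional probability at least

$$\delta=\exp(-BU-e^{BU}).\tag{2.2}$$

### 2.2 Estimators

The negative log-likelihood of neuron $c$ is, up to a constant,

$$\ell_c(\theta)=n^{-1}\sum_{k=1}^n\{\exp(X_k^\top\theta)-N_c(k)X_k^\top\theta\}.$$

The *group-subset estimator* minimizes $\ell_c$ over vectors with $\|\theta\|_1\le B$ and at most $s$ nonzero groups.

The *lag-weighted estimator* solves the convex program

$$\min_{\|\theta\|_1\le B}\ \ell_c(\theta)+\eta\|\theta\|_\varrho,\qquad \|\theta\|_\varrho=|\theta_0|+\sum_{q=1}^Q\varrho^{\,Q+1-q}\sum_i|\theta_{i,q}|,\tag{2.3}$$

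where $\varrho>1$. It penalizes recent lags most heavily.

For either estimator, $\hat{\mathcal E}$ consists of the pairs with $\|\hat\gamma^{(c,i)}\|_1>\omega/2$.

## 3. THEORETICAL PROPERTIES

Write $\psi(r)=r^{2/3}Q^{1/3}$. Theorem 1 replaces the design assumption and does not require a GLM.

**Theorem 1.** *Let $1\le r\le2Q$ and $\delta>0$. Let $x(k)\in\{0,\dots,U\}^r$ be adapted to $(\mathcal F_k)$, with*

$$P\{x(k)=b\mid\mathcal F_{k-1}\}\ge\delta^r\quad\text{for all }b\in\{0,1\}^r .$$

*There is $A=A(\delta,U)$ such that, for all $t\ge0$, all integers $T\ge AQ\psi(r)$ and all real $v_0$ and $v=(v_{i,q})$,*

$$\sum_{k=t+1}^{t+T}E\Big[\Big\{v_0+\sum_{i=1}^r\sum_{q=1}^Qv_{i,q}x_i(k-q)\Big\}^2\,\Big|\,\mathcal F_t\Big]\ \ge\ e^{-A\psi(r)}\,(v_0^2+\|v\|_2^2).\tag{3.1}$$

Theorem 2 gives estimation bounds. For $0<\alpha\le1/2$, put $\tau=\{\log(2CQ/\alpha)/n\}^{1/2}$.

**Theorem 2.** *Assume C1. There are constants $A,A_0,\varrho$, depending only on $(B,U)$, such that each statement below holds with probability at least $1-\alpha$.*

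*(a) Under C2 with $s\le Q$, the group-subset estimator satisfies $\max_c\|\hat\theta_c-\theta_c^*\|_1\le e^{A\psi(s)}\tau$.*

*(b) Under C2 with any $s\ge1$, the estimator (2.3) with $\eta=A_0\sqrt Q\,\tau$ satisfies $\max_c\|\hat\theta_c-\theta_c^*\|_1\le s^2e^{AQ}\tau$.*

*(c) If $\sum_{c,q}|\gamma_{c,i;q}|\le\Lambda$ for every $i$, the estimator (2.3) with $\eta=0$ satisfies*

$$\max_{c,i,q}|\hat\gamma_{c,i;q}-\gamma_{c,i;q}|\le Ae^{A\Lambda}Q^{1/4}\tau^{1/2}.$$

Under C3, part (c) recovers the graph from $Ae^{A\Lambda}Q^5\omega^{-4}\log(2CQ/\alpha)$ bins, for a larger $A$. A cost superpolynomial in $Q$ therefore requires hubs, that is, neurons with large total outgoing weight. Theorem 3 shows that Theorem 1 is sharp once hubs are allowed.

**Theorem 3.** *There are $B_0,Q_0,A$, depending only on $U$, with the following property. Let $Q\ge Q_0$ and $1\le r\le Q/(\log Q)^7$. Some network of at most $Q^{A\log 2r}$ neurons satisfies C1–C3 with $(B,s,\omega)=(B_0,2,1)$ and has neurons $1,\dots,r$ and filters $v_1,\dots,v_r\in\mathbb R^Q$ such that*

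$$\frac2{3r}\le\sum_qv_{i,q}\le\|v_i\|_1\le\frac4{3r}$$

*and, under the stationary law,*

$$E\,y(k)^2\le e^{-\psi(r)/A},\qquad y(k)=\sum_{i=1}^r\sum_{q=1}^Qv_{i,q}\{x_i(k-q)-U/2\}.\tag{3.2}$$

Taking $r=1$ gives a network of size polynomial in $Q$ whose population Gram matrix has an eigenvalue below $\exp(-Q^{1/3}/A)$. Thus C1–C3 cannot imply an eigenvalue or spectral density bound that is polynomial in $Q$.

Theorem 4 is the main result.

**Theorem 4.** *Fix $U$ and $B\ge B_0$. There are $A$ and $Q_1$, depending only on $(B,U)$, such that the following holds for $Q\ge Q_1$, $s\ge2$, $0<\omega\le1/s$ and $C\ge Q^{A\log s}$. If $s\le Q/(\log Q)^7$, then*

$$\exp\big(s^{2/3}Q^{1/3}/A\big)\ \le\ \frac{n^*\,\omega^2}{\log C}\ \le\ \exp\big(A\,s^{2/3}Q^{1/3}\big).\tag{3.3}$$

*For larger $s$, the same ratio lies between $\exp\{Q/(A\log^5Q)\}$ and $s^4e^{AQ}$. The lower bounds hold even if the network is known to be stationary.*

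The restriction $\omega\le1/s$ is natural, since C1 does not allow $s$ inputs of strength above $B/s$.

The exponent in (3.3) is not a function of the number $d=sQ$ of active coefficients. It equals $(sd)^{1/3}$, which ranges from order $d^{1/3}$ to nearly $d^{1/2}$. Lags are cheaper than neurons, so the group structure emphasized by Zhang et al. (2016) changes the exponent itself.

Several ideas in the proofs come from earlier work.

- Lower bounds on short arcs for power series with bounded coefficients go back to Borwein and Erdélyi (1997). The closest result to Theorem 1 is that of Chase (2020), who proved a scalar bound $\exp\{-O(n^{1/3}\log^5n)\}$ for polynomials with an initial gap. Our argument uses a determinant and loses no logarithm.
- Theorem 2(c) follows the conditional variance idea of Klivans and Meka (2017).
- Theorem 3 combines high-order and cascaded sigma-delta modulation (Candy and Temes 1992; Güntürk 2003), the algorithm of Lyubarskii and Vershynin (2010) for Kashin representations, and von Neumann's (1956) computation with unreliable gates.

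## 4. ILLUSTRATION: HOW A NETWORK CONCEALS A CONNECTION

This section is heuristic and is not used in the proofs. Noise shaping in model neuron populations was observed by Mar et al. (1999). Here it is pushed to its limit.

### 4.1 One Presynaptic Neuron

A bell-shaped filter of length $Q$ can attenuate all frequencies above about $L/Q$ by $e^{-L}$. Other neurons watch the presynaptic neuron and adjust its rate to cancel its fluctuations in the remaining band. Cancellation to level $e^{-L}$ needs adjustments of variance about $L^2/Q$.

Rates are bounded, so the required adjustment is out of range with probability about $\exp(-Q/L^2)$. The connection shows either through the leakage or through these rare overloads. The two balance at $L=Q^{1/3}$.

### 4.2 Many Presynaptic Neurons

With $s$ inputs, the network can use about $s$ population modes, each canceling the residual of the previous one. Each mode receives $Q/s$ lags, so $L=(Q/s)^{1/3}$ and the residual is about $e^{-sL}$. A Kashin representation spreads the adjustments across neurons, which makes overloads equally rare. The exponent is $sL=s^{2/3}Q^{1/3}$.

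Theorem 1 says that no feedback rule, however nonlinear, achieves an exponent of larger order.

## 5. DISCUSSION

Sparsity and bounded weights suffice to learn a capped GLM network from a recording that is logarithmic in its size. They do not make the cost polynomial in the history window. Guarantees that are polynomial in $Q$ need a further assumption, and bounded outgoing weight is one that works.

The lower bound is a worst-case statement. Its network is engineered and its constants are very large, and we do not claim that cortical circuits attain it.

Two questions remain. For $s>Q/(\log Q)^7$, our bounds do not match: the exponents differ by a power of $\log Q$, and the upper bound carries a factor $s^4$. Also, the group-subset estimator examines up to $C^s$ supports. We do not know whether the exponent in (3.3) can be reached in time polynomial in $C$ and $n$ when $s$ grows.

## Appendix A: Notation

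- $A$ is a large constant that may increase from line to line. It depends only on the quantities allowed in the theorem being proved. Numbered constants are fixed.
- For a polynomial or power series $f$, the norms $\|f\|_1$ and $\|f\|_2$ are those of its coefficient sequence, and $(f*e)(k)=\sum_jf_je(k-j)$.
- $\|H\|$ is the spectral norm, and $H_\Omega$ is the submatrix with columns in $\Omega$.
- For a parameter vector $\Delta$, $\Delta_q=(\Delta_{i,q})_i$ is its lag-$q$ block.

## Appendix B: Proofs of Results in Section 3

### Proof of Theorem 1

Work conditionally on $\mathcal F_t$. Write $\psi=\psi(r)$, and let $\varepsilon_0^2$ be the left side of (3.1). Note that $\psi\ge1$, $r\le2\psi$ and $rQ\le\psi^3$. By monotonicity in $T$, it suffices to take $T=\lceil A_2Q\psi\rceil$, with $A_2$ chosen below. The case $v=0$ is trivial.

Put $V_i(z)=\sum_qv_{i,q}z^q$. Rescale $(v_0,v)$ so that

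$$\max_i\max_{|z|=1}|V_i(z)|=|V_{i_0}(z_0)|=1,\qquad |z_0|=1 .$$

Then $\|v\|_2\le\|v\|_1\le rQ$, and $|v_0|\le\varepsilon_0+U\|v\|_1$. So it is enough to prove $\varepsilon_0\ge e^{-A\psi}$. Set

$$a=\tfrac14(r/Q)^{1/3}<\tfrac12,\qquad L=\lceil a^{-1}\log(4U+2)\rceil,\qquad\varepsilon=\delta^{-rL/2}\varepsilon_0 .$$

Then $r/a=4\psi$, $a^2Q=\psi/16$ and $rL\le A\psi$. We take $A_2$ large enough that $L\le T$.

*Step 1: prescribing $L$ bins.* Call a polynomial $d(z)=\sum_{l<T}d_lz^l$, with $d_l\in\mathbb C^r$, *$\mu$-admissible* if two conditions hold:

- all entries of all $d_l$ have modulus at most $\mu U$;
- the first $T$ coefficients of $V^\top d$ have Euclidean norm at most $2\mu\varepsilon$.

Each zero-one pattern for bins $t+1,\dots,t+L$ has probability at least $\delta^{rL}$. Given such a pattern, Jensen's inequality shows that the means of the $T$ linear forms in (3.1) have Euclidean norm at most $\varepsilon$.

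For two patterns, let $d_l$ be the difference of the conditional means of $x(t+1+l)$. The past up to $t$ is shared, so $d$ is 1-admissible. Its first $L$ coefficients can be any array of signs. Taking convex combinations, and treating real and imaginary parts separately, we see that any complex array with entries of modulus at most one forms the first $L$ coefficients of a 2-admissible polynomial.

Let $z_1=(1-a)z_0$, and let $b\in\mathbb C^r$ have $\|b\|_\infty\le1$. Choosing $d_l=bz_0^{-l}$ for $l<L$ gives

$$\|a\,d(z_1)-b\|_\infty\le(1+2U)(1-a)^L\le\tfrac12 .$$

Repeat this for the rescaled residual and sum the geometric series. The result is a 4-admissible $d$ with $a\,d(z_1)=b$ exactly.

Apply this to each column of the Fourier matrix $(e^{2\pi\mathrm ijl/r})_{j,l}$. We obtain an $r\times r$ matrix polynomial $M$ with 4-admissible columns and

$$|\det M(z_1)|=(\sqrt r/a)^r.\tag{B.1}$$

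*Step 2: the determinant on a short arc.* Consider the circle $z(\phi)=z_0(1-a+ae^{\mathrm i\phi})$, whose center is $z_1$. Since $1-|z(\phi)|^2=4a(1-a)\sin^2(\phi/2)$,

$$1-|z(\phi)|\ge a\sin^2(\phi/2).\tag{B.2}$$

The entries of $M\{z(\phi)\}$ are therefore bounded by $w(\phi)=4U/\{a\sin^2(\phi/2)\}$. By Hadamard's inequality,

$$J(\phi):=r\log\{\sqrt r\,w(\phi)\}-\log|\det M\{z(\phi)\}|\ge0 .$$

The mean of $\log\sin^2(\phi/2)$ over the circle is $-\log4$. By subharmonicity and (B.1), the mean of $J$ is at most $r\log(16U)$. Since $J\ge0$, its average over $I=[a/2,a]$ is at most $4\pi r\log(16U)/a\le A\psi$.

*Step 3: the filter on the same arc.* Let $g(\zeta)=V_{i_0}\{z_0(1-a+a\zeta)\}$. On the unit disc, $|g|\le1$, and $|g'|\le aQ$ by Bernstein's inequality. Also $|g(1)|=1$. With $u=1/(4aQ)\le1$, it follows that $|g(1-u)|\ge1/2$.

The Poisson kernel at $1-u$ is at least $u/(u^2+\phi^2)$. By subharmonicity,

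$$\frac1{2\pi}\int_I\log\frac1{|g(e^{\mathrm i\phi})|}\cdot\frac{u}{u^2+a^2}\,d\phi\le\log2 .$$

So the average of $\log(1/|g|)$ over $I$ is at most $A(u/a+a/u)=A(4/\psi+\psi/4)\le A\psi$. Combining this with Step 2, some $\phi\in I$ and $z=z(\phi)$ satisfy

$$|V_{i_0}(z)|\,e^{-J(\phi)}\ge e^{-A_1\psi},\tag{B.3}$$

where $A_1$ depends only on $U$.

*Step 4: conclusion.* Put $Y^\top=V^\top M$. Every cofactor of $M(z)$ has modulus at most $\{\sqrt r\,w(\phi)\}^r$. By Cramer's rule, the left side of (B.3) is at most $r\max_j|Y_j(z)|$. Admissibility then gives

$$e^{-A_1\psi}\le r\Big\{8\varepsilon\sqrt T+4UrQ\,\frac{|z|^T}{1-|z|}\Big\}.$$

By (B.2), $1-|z|\ge a^3/40\ge1/(2560Q)$. For large $A_2$, the second term contributes at most $e^{-A_1\psi}/2$. Hence $\varepsilon\ge e^{-A\psi}$, and $\varepsilon_0=\delta^{rL/2}\varepsilon\ge e^{-A\psi}$. ∎

### Proof of Theorem 2

For a block length $T$, put $t(k)=T\lfloor(k-1)/T\rfloor$ and

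$$|\Delta|_T^2=n^{-1}\sum_{k=1}^nE\{(X_k^\top\Delta)^2\mid\mathcal F_{t(k)}\}.$$

This is a random quadratic form in $\Delta$. The bounds on it below hold for all $\Delta$ simultaneously, so they can be evaluated at an estimation error.

**Lemma 1.** *Assume C1, $\tau\le1$ and $T\le n$. With probability at least $1-\alpha$, for all $c$ and all $\theta=\theta_c^*+\Delta$ with $\|\theta\|_1\le B$,*

$$\ell_c(\theta)-\ell_c(\theta_c^*)\ge|\Delta|_T^2/A_3-A_3\tau\big(\|\Delta\|_1+\sqrt T\,\|\Delta\|_1^2\big).\tag{B.4}$$

*Proof.* Let $\hat\Sigma=n^{-1}\sum_kX_kX_k^\top$. By Taylor's formula, the left side is at least $\nabla\ell_c(\theta_c^*)^\top\Delta+\frac12e^{-BU}\Delta^\top\hat\Sigma\Delta$.

Each coordinate of $n\nabla\ell_c(\theta_c^*)$ is a martingale. Its increments have conditional moment generating function at most $e^{Au^2}$ for $|u|\le1$. Chernoff's bound at $u=\pm\tau$ and a union bound give $\max_c\|\nabla\ell_c(\theta_c^*)\|_\infty\le A\tau$ with probability at least $1-\alpha/2$.

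Each entry of $\sum_k\{X_kX_k^\top-E(X_kX_k^\top\mid\mathcal F_{t(k)})\}$ is a sum over at most $2n/T$ blocks of martingale differences bounded by $TU^2$. By Azuma's inequality, all entries are at most $An\sqrt T\tau$ in modulus with probability at least $1-\alpha/2$. ∎

Now let $\Delta=\hat\theta_c-\theta_c^*$. Since $\|\Delta\|_1\le2B$, each assertion is trivial when its right side exceeds $2B$. As $\tau\ge n^{-1/2}$, we may thus assume $\tau\le1$ and $T\le n$ for the values of $T$ used below.

*Part (a).* The vector $\Delta$ involves at most $2s$ neurons. By (2.2) and conditional independence, Theorem 1 applies to each complete block of length $T=\lceil AQ\psi(s)\rceil$. There are at least $n/(2T)$ such blocks, and $\|\Delta\|_1^2\le(2sQ+1)\|\Delta\|_2^2$. Therefore

$$|\Delta|_T^2\ge e^{-A\psi(s)}\|\Delta\|_1^2 .$$

The left side of (B.4) is nonpositive. If $A_3^2\sqrt T\tau\le e^{-A\psi(s)}/2$, we get $\|\Delta\|_1\le2A_3^2e^{A\psi(s)}\tau$. Otherwise the claim is trivial for a larger $A$.

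For parts (b) and (c), take $T=2Q$. At least $n/4$ indices satisfy $k-t(k)>Q$. For each $\Delta$, one of them therefore has

$$E\{(X_k^\top\Delta)^2\mid\mathcal F_{t(k)}\}\le4|\Delta|_T^2.\tag{B.5}$$

*Part (b).* Run two copies of the network from histories that differ only in the latest value of $x_i$. Couple each pair of Poisson variables optimally. Let $I_{ji}(u)$ be the largest possible probability that $x_j$ differs $u$ bins later. Poisson laws are within $|\lambda-\lambda'|$ in total variation, so

$$I_{ji}(u)\le Ue^{BU}\sum_{l,p}|\gamma_{j,l;p}|\,I_{li}(u-p),$$

where $I(0)$ is the identity and $I(u)=0$ for $u<0$. By induction, $\sum_iI_{ji}(u)\le(1+BUe^{BU})^u$.

Let $Z$ be $x_i(k-q)$ minus its mean, divided by its variance, both taken given $\mathcal F_{k-q-1}$. That variance is at least $\delta/2$, so $|Z|\le2U/\delta$. By conditional independence,

$$E(ZX_k^\top\Delta\mid\mathcal F_{t(k)})=\Delta_{i,q}+\sum_{p<q}\sum_j\Delta_{j,p}\,E\{Zx_j(k-p)\mid\mathcal F_{t(k)}\}.$$

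Changing $x_i(k-q)$ alone changes $E\{x_j(k-p)\mid\mathcal F_{k-q}\}$ by at most $UI_{ji}(q-p)$. So the last expectation has modulus at most $(2U^2/\delta)I_{ji}(q-p)$.

Let $S$ be the set of inputs of neuron $c$, and put $A_4=(2U^2/\delta)(1+BUe^{BU})$. Summing over $i\in S$ and using (B.5),

$$\sum_{i\in S}|\Delta_{i,q}|\le As|\Delta|_T+\sum_{p<q}A_4^{q-p}\|\Delta_p\|_1 .$$

The intercept obeys the same bound with $q=Q+1$, because its modulus is at most $|\Delta|_T+U\sum_{p=1}^Q\|\Delta_p\|_1$. Take $\varrho=10A_4$, multiply by $\varrho^{Q+1-q}$, and sum over $q$. Writing $\Delta_S$ for the restriction to $S$ and the intercept, we get

$$\|\Delta_S\|_\varrho\le As\varrho^Q|\Delta|_T+\tfrac19\|\Delta\|_\varrho .$$

Choose $A_0$ so that $A_3\tau(1+2B\sqrt{2Q})\le\eta/2$. Optimality in (2.3), together with (B.4), gives

$$|\Delta|_T^2/A_3\le\eta\big(2\|\Delta_S\|_\varrho-\tfrac12\|\Delta\|_\varrho\big)\le\eta\big(As\varrho^Q|\Delta|_T-\tfrac14\|\Delta\|_\varrho\big).$$

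Maximizing over $|\Delta|_T$ yields $\|\Delta\|_1\le\|\Delta\|_\varrho\le As^2\varrho^{2Q}\eta\le s^2e^{AQ}\tau$.

*Part (c).* Condition on $\mathcal F_{t(k)}$ and on all capped counts in bins $t(k)+1,\dots,k-1$ except $x_i(k-q)$. The conditional law of that variable is proportional to its own transition probability times those of the later variables.

Each log transition probability is $A$-Lipschitz in the log-rate on $[-BU,BU]$. Changing $x_i(k-q)$ changes the later log-rates by at most $U\Lambda$ in total. So the values 0 and 1 each keep probability at least $\delta e^{-A\Lambda}$. By (B.5),

$$\Delta_{i,q}^2\le Ae^{A\Lambda}|\Delta|_T^2 .$$

Finally, (B.4) gives $|\Delta|_T^2\le A\sqrt Q\,\tau$. ∎

### Three Lemmas for Theorem 3

The first lemma supplies a feedback filter $f$ that tolerates a delay, and a connection filter $p$ that nearly annihilates it.

**Lemma 2.** *Let $K\ge10$ and $1\le D\le L$ be integers, and put $\sigma^2=10/(KL)$. There are real polynomials $f$ and $p$ of degree at most $A_KL^3$, with $A_K$ depending only on $K$, such that:*

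- *$f-1$ and $p$ are divisible by $z^D$;*
- *$p$ has nonnegative coefficients summing to one;*
- *$\|f-1\|_2\le\sigma$ and $\|pf\|_2\le4^{-L}\sigma$.*

*Proof.* Put $a=1/(KL^2)$ and

$$\chi(z)=1-\frac{az^D}{1-(1-a)z}=\frac{(1-z)(1+az+\dots+az^{D-1})}{1-(1-a)z}.$$

On the unit circle, $|1-(1-a)z|^2=a^2+(1-a)|1-z|^2$. For $z=e^{\mathrm i\phi}$ with $|\phi|\le\pi$, this gives

$$|\chi|\le\frac{1+a(D-1)}{1-a/2}\le e^{aD},\qquad|\chi-1|\le\frac{2.5\,a}{|\phi|}.$$

Since $aDL\le1/K$, all powers $\chi^l$ with $l\le L$ are bounded by 2. Hence $|\chi^L-1|\le\min(3,5aL/|\phi|)$. By Parseval's identity, $\|\chi^L-1\|_2^2\le10aL=\sigma^2$.

Let $W=64K/a$ and $p(z)=z^D\{(1+z+\dots+z^{W-1})/W\}^L$. The factors $1-z$ cancel in $p\chi^L$, so on the circle

$$|p\chi^L|\le\{4/(Wa)\}^L=(16K)^{-L}.$$

On $|z|=1+a/2$ we have $|\chi|\le5$. By Cauchy's estimate, the $j$th coefficient of $\chi^L$ is at most $5^L(1+a/2)^{-j}$. A truncation $f$ of $\chi^L$ at degree $A_KL^3$ therefore has $\|f-\chi^L\|_1\le(16K)^{-L}$. Then $\|f-1\|_2\le\sigma$ and $\|pf\|_2\le2(16K)^{-L}\le4^{-L}\sigma$. ∎

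The second lemma spreads a control signal across neurons. The iteration is that of Lyubarskii and Vershynin (2010).

**Lemma 3.** *There is an absolute constant $\kappa\in(0,1)$ with the following property. For $r\ge1$, put $G=\lceil\kappa r\rceil$ and $R=\sqrt{\kappa r}/20$. There are a $G\times r$ matrix $H$ and a map $\Gamma:\mathbb R^G\to[-\frac14,\frac14]^r$ such that:*

- *$H$ has entries $\pm r^{-1/2}$, a positive first row and $\|H\|^2\le5/4$;*
- *$H\Gamma(u)=u$ whenever $\|u\|_2\le R$;*
- *$\Gamma$ is a composition of $O(\log2r)$ stages in dimension $O(r)$, each a linear map with bounded entries or a clipping of coordinates.*

*Proof.* We first arrange that

$$\|HH^\top-I\|\le\tfrac14,\qquad\|H_\Omega\|\le\tfrac12\quad\text{for all }|\Omega|\le\kappa r.\tag{B.6}$$

If $\kappa r<1$, a single constant row works. Otherwise $G\le2\kappa r$, and we choose independent random signs.

For an $N\times G$ matrix $Z$ of such signs, with probability at least $1-2e^{-t^2}$, every unit vector $u$ has $\big|\|Zu\|_2-\sqrt N\big|\le A(\sqrt G+t)$, with $A$ absolute (Vershynin 2018, Theorem 4.6.1). Take $t^2=2\kappa r\log(e/\kappa)$. Apply the bound to $\sqrt rH^\top$ and to its submatrices with $\lfloor\kappa r\rfloor$ rows, of which there are at most $e^{t^2/2}$. For small $\kappa$, (B.6) holds with positive probability. Changing the signs of columns makes the first row positive and preserves (B.6).

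Put $u_0=u$. Let $m_j$ be $H^\top u_j$ with its coordinates clipped to $[-2^{-j}/16,2^{-j}/16]$, and put $u_{j+1}=u_j-Hm_j$. If $\|u_j\|_2\le2^{-j}R$, the set $\Omega$ of clipped coordinates has size at most $320R^2\le\kappa r$. Since

$$u_{j+1}=(I-HH^\top)u_j+H(H^\top u_j-m_j),$$

we get $\|u_{j+1}\|_2\le(\frac14+\|H_\Omega\|^2)\|u_j\|_2\le\frac12\|u_j\|_2$.

Stop at $j_*=\lceil\log_22r\rceil$. Define $\Gamma(u)$ as $\sum_{j<j_*}m_j+H^\top(HH^\top)^{-1}u_{j_*}$, clipped to $[-\frac14,\frac14]$. If $\|u\|_2\le R$, both terms have coordinates at most $1/8$ in modulus. The last clipping is then inactive, and $H\Gamma(u)=u$. ∎

The third lemma implements a computation inside (2.1). From now on, generate each $N_i(k)$ by applying the Poisson quantile function to its own independent uniform variable.

**Lemma 4.** *There are constants $B_0\ge U+2$ and $A_5$, and for each integer $h\ge1$ there are laws $\pi_0,\pi_1$ on $\{0,\dots,U\}$ with $\pi_0(0),\pi_1(U)\ge0.99$, such that the following holds. Let a bit $\varphi$ be computed by a Boolean circuit of fan-in two and depth $d$. Its inputs are fair coins and indicators $1\{x_i(k-j)\ge l\}$, with $1\le l\le U$ and $A_5(d+h)\le j\le Q$.*

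*Then there is a feedforward device of at most $A_5^{d+h}$ neurons, satisfying C1–C3 with $(B,s,\omega)=(B_0,2,1)$, whose output neuron $o$ has two properties.*

*(i) The value $x_o(k)$ is a function of the values $x_i(k-j)$ and of a set of the device's uniforms, which also generate the coins. These sets are disjoint for different $k$.*

*(ii) Given those values and the coins, $x_o(k)=U\varphi$ with probability at least $0.99$, and its law is within $2^{-h}$ of $\pi_\varphi$ in total variation.*

*Proof.* We use three kinds of neurons, with a constant $b\ge1$ fixed below.

- A *gate* has log-rate $\pm b(2x'+2x''-1)$ or $\pm b(2x'-1)$, where $x',x''$ are lag-one inputs.
- A *reader* has log-rate $b\{2x_i(k-q)-2l+1\}$.
- A *coin* has constant rate $\log2$, so $1\{x\ge1\}$ is a fair bit.

Call a neuron *faulty* in a bin if its uniform lies outside $[\nu,1-\nu]$. For large $b=b(\nu,U)$, a nonfaulty neuron outputs $U$ when its log-rate is at least $b$, and $0$ when it is at most $-b$. Nonfaulty readers then compute their indicators. Nonfaulty gates compute OR, NOR, COPY or NOT of the bits $1\{x\ge1\}$, whatever the input values.

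A *module* is a layered circuit of gates. It computes either a majority of three bits, or a Boolean function of two such majorities. Fix one module for each of these finitely many functions, all of equal depth. Choose $\nu$ so that a module contains a fault with probability at most $0.005$. This fixes $b$, and we put $B_0=(2U+3)b$. Call an output *wrong* if it is not $U$ times the intended bit.

Unfold the circuit into a complete binary tree with readers at its leaves. Recursively replace each node by a module fed by three separate copies of each subtree. Given the inputs and coins, the copies are independent. Since $6(0.01)^2+0.005<0.01$, every module output is wrong with probability at most $0.01$.

Now feed $3^h$ separate copies of this construction into a complete ternary tree of majority modules of height $h$. Its root is $o$, and the bound $0.01$ persists at every level. Define $\pi_\varphi$ as the law of the root when all $3^h$ leaves equal $U\varphi$ exactly.

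Couple this ideal tree with the real one by using the same uniforms. A module's outputs can differ only if one of its inputs differs and, in addition, the module has a fault or another input is wrong in one of the two trees. For a given input these two events are independent. So the disagreement probability is multiplied at each level by at most $3(0.005+4\times0.01)<1/2$. This proves (ii).

All readers lie at the same distance $d'=O(d+h)$ from $o$. A reader of $x_i(k-j)$ uses lag $j-d'\in[1,Q]$, and a reader of a coin uses lag one. Each neuron has a single distance from $o$, which proves (i). ∎

### Proof of Theorem 3

*Step 1: filters.* Take $H,\Gamma,G,R$ from Lemma 3. Let $K=K(U)$ be a large integer, fixed in Step 3, and put

$$L=\big\lfloor\{Q/(2A_Kr)\}^{1/3}\big\rfloor,\qquad D=\lceil A_6\log(2r)\log Q\rceil,\qquad\beta=4^{-L},$$

where $A_6$ is fixed in Step 2. Since $Q/r\ge(\log Q)^7$, we have $D\le L$ for large $Q$.

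Take $f,p,\sigma$ from Lemma 2 and put $g=pf/\beta$, so that $\|g\|_2\le\sigma\le1$. Let $F(z)$ be the $G\times G$ matrix with $f$ on the diagonal, $-g$ on the subdiagonal and zeros elsewhere. Then $F(z)=I+\sum_{j=D}^QF_jz^j$.

Define $V_j=\beta^{j-1}p^{G-j+1}$ for $j=1,\dots,G$. These polynomials have no constant term and have degree at most $Q$. Since $V_jf=V_{j+1}g$,

$$V^\top F=(0,\dots,0,\beta^Gg).\tag{B.7}$$

Let $v_i$ be the coefficient vector of $r^{-1/2}\sum_jH_{ji}V_j$. Each $V_j$ has nonnegative coefficients summing to $\beta^{j-1}$. As $\beta\le1/4$ and the first row of $H$ is positive, the stated bounds on $v_i$ hold.

*Step 2: the network.* The *core* consists of $r$ signal neurons and some memory neurons. Each core neuron is the output of its own device from Lemma 4. Let $\xi(k)=\{x_i(k)-U/2\}_{i\le r}$ be the centered signal counts.

The network maintains a control $m(k)\in[-\frac14,\frac14]^r$, written with $O(Q)$ binary digits per coordinate. Each digit is the target bit of $2Q+1$ memory neurons. Let $\tilde m(k)$ be the vector decoded by majority vote from their bits $1\{x\ge1\}$ in bin $k$. We define $m(k)$ as the exact output of a Boolean circuit that approximates

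$$\Gamma\Big[\sum_{j=D}^QF_jH\{\xi(k-j)-\tilde m(k-j)\}\Big]\tag{B.8}$$

to within $2^{-Q}$ in each coordinate. Thus $m(k)$ is a function of core values in bins up to $k-D$.

This circuit can be taken to have depth $O(\log(2r)\log Q)$. Indeed, (B.8) has $O(\log2r)$ stages, each with Lipschitz constant $Q^{O(1)}$, so fixed-point arithmetic with $O(Q)$ digits is accurate enough. Majority, comparison, multiplication and iterated addition on $Q^{O(1)}$ bits have circuits of fan-in two and depth $O(\log Q)$ (Wegener 1987, Chapter 3).

Take $h=\lceil\log_2(3UQ)\rceil$, and let $\mu_0,\mu_1$ be the means of $\pi_0,\pi_1$. Put

$$P_i(k)=\{U/2+m_i(k)-\mu_0\}/(\mu_1-\mu_0)\in[0,1].$$

The circuit for signal neuron $i$ compares a number formed from $h$ coins with an approximation to $P_i(k)$. Its output is one with probability within $2^{1-h}$ of $P_i(k)$.

The depth bounds do not depend on $D$. We can therefore choose $A_6$ so that Lemma 4 applies to every device. The network then has at most $Q^{A\log2r}$ neurons. Its capped counts form a finite Markov chain of order $Q$ with positive transition probabilities, so it has a unique stationary law.

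Start from that law at time zero. It suffices to prove (3.2) for one $k>3Q$. Let $\mathcal G_k$ be generated by the initial state and the uniforms used for core values through bin $k$. By Lemma 4(i), for $k>Q$ the core values in bin $k$ are independent given $\mathcal G_{k-1}$.

Put $e(k)=\xi(k)-m(k)$. Given $\mathcal G_{k-1}$, its coordinates are independent and lie in intervals of length $U$. By Lemma 4(ii),

$$|e_i(k)|\le U,\qquad|E\{e_i(k)\mid\mathcal G_{k-1}\}|\le3U2^{-h}\le1/Q.\tag{B.9}$$

Each stored digit is decoded wrongly with probability at most $2^{2Q+1}(0.01)^{Q+1}\le25^{-Q}$. These facts hold regardless of any earlier error or overload.

*Step 3: overloads are rare.* Let $u(k)=\sum_{j=D}^QF_jHe(k-j)$. For a unit vector $w\in\mathbb R^G$, the quantity $w^\top u(k)$ is a linear form in at most $Q^2$ variables $e_i(k-j)$. Its coefficient vector has Euclidean norm at most

$$\|H\|\,(\|f-1\|_2+\|g\|_2)\le3\sigma .$$

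By (B.9), the conditional means contribute at most $3\sigma$. Take $K$ large enough that $3\sigma\le R/4$. The Azuma–Hoeffding inequality, applied over a $\frac12$-net of at most $5^G$ unit vectors, gives

$$P\{\|u(k)\|_2>R\}\le5^G\exp\Big(-\frac{R^2}{72\sigma^2U^2}\Big)=5^G\exp\Big(-\frac{\kappa KrL}{288000\,U^2}\Big)\le e^{-rL},$$

where the last step holds for $K=K(U)$ large enough.

*Step 4: cancellation.* Consider the event that all digits in bins $k-2Q,\dots,k-1$ are decoded correctly, and that $\|u(k')\|_2\le R$ for $k-Q\le k'<k$. Its complement has probability at most $Qe^{-rL}+AQ^325^{-Q}$.

On this event, (B.8) and Lemma 3 give $Hm(k')=u(k')+\epsilon(k')$ for these $k'$, with $\|\epsilon(k')\|_\infty\le\sqrt r\,2^{-Q}$. Therefore

$$H\xi(k')=(F*He)(k')+\epsilon(k').$$

Now $y(k)=r^{-1/2}(V^\top*H\xi)(k)$. Using (B.7), together with $\|He\|_\infty\le\sqrt r\,U$ and $\sum_j\|V_j\|_1\le4/3$, we obtain

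$$|y(k)|\le U\beta^G\|g\|_1+2^{1-Q}\le U\sqrt Q\,4^{-GL}+2^{1-Q}.$$

Off the event, $|y(k)|\le U$. Finally, $rL\ge GL\ge\kappa rL\ge\psi(r)/A$ and $Q^{1/3}\le\psi(r)\le Q$. The polynomial factors are absorbed for $Q\ge Q_0$, which proves (3.2). ∎

### Proof of Theorem 4

*Upper bounds.* Apply Theorem 2(a), or Theorem 2(b) for the larger values of $s$, with $\alpha=1/4$. At the stated recording lengths, every $L_1$ error is below $\omega/2$. By C3, $\hat{\mathcal E}=\mathcal E$.

*Lower bounds.* Let $r=\min\{s,\lfloor Q/(\log Q)^7\rfloor\}$. The condition on $C$ leaves room for $M\ge\sqrt C$ independent stationary copies of the network in Theorem 3, and for one target neuron with no outgoing connections. Any remaining neurons are isolated and have rate one.

Let $y_j$ be the quantity (3.2) for copy $j$. Under hypothesis $j$, give the target the rate

$$\log\lambda(k)=\tfrac32\,r\omega\,y_j(k).$$

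The target has $r\le s$ inputs, each with net weight at least $\omega$. Their total $L_1$ norm is at most $2r\omega\le2$, and the intercept has modulus at most $U$. So C1–C3 hold, and the $M$ graphs are distinct. Let $P_j$ be the stationary law of the observed bins, and let $P_0$ be the law when the target has rate one and no inputs.

The other neurons have the same law under all these hypotheses. Given their whole trajectories, the target's counts are independent Poisson variables. Revealing those trajectories can only increase the Kullback–Leibler divergence. Since $|\log\lambda|\le U$,

$$\mathrm{KL}(P_j\,\|\,P_0)\le(n+Q)\,E(\lambda\log\lambda-\lambda+1)\le A(n+Q)\,r^2\omega^2e^{-\psi(r)/A_7},$$

where $A_7$ is the constant in (3.2).

Suppose that $n\le e^{\psi(r)/(2A_7)}\omega^{-2}\log C$. For large $Q$, the divergence is then at most $\frac18\log C$, and also $\log2\le\frac18\log C$. The mutual information between a uniformly chosen $j$ and the data is at most the average of these divergences. By Fano's inequality, every estimator errs under some $P_j$ with probability at least

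$$1-\frac{\frac18\log C+\log2}{\log M}\ge\frac12 .$$

If $s\le Q/(\log Q)^7$, then $r=s$, which gives (3.3). Otherwise $\psi(r)\ge Q/\log^5Q$ for large $Q$, which gives the remaining bound. ∎
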